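\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\vfm}{v_{\mathrm{fm}}}
\newcommand{\vor}{v_{\mathrm{or}}}

\title{Hoeffding Constants for Incomplete U-statistics:\\
Orientations and Maximum Cuts of the Sampling Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G=(V,E)$ be a simple graph whose nodes carry independent observations $X_i$, and let
\[
U=\sum_{e=\{i,j\}\in E}h_e(X_i,X_j),
\]
where $h_e$ takes values in an interval of length $c_e$. We study the smallest $v$ such that
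$\E e^{\lambda(U-\E U)}\le e^{\lambda^2v/8}$ for all $\lambda>0$, all such kernels and all laws of the observations.
Fractional matchings give a known upper bound $\vfm$, which is at least as good as the chromatic-index bound. Orienting the edges gives examples, and hence a lower bound $\vor$. We prove that, on every graph,
\[
10^{-4}(\vfm-\vor)\le \vfm-v\le \vfm-\vor .
\]
This determines the possible improvement up to an absolute factor. For regular graphs and equal ranges, the relative improvement has the order of the fraction of edges that must be deleted to make $G$ bipartite.

The orientation examples are asymptotically optimal on a family of product graphs. As a consequence, it is NP-hard to approximate $v$ within some fixed factor greater than one. The displayed inequalities also hold for linear hypergraphs of any order, with the same constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

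A U-statistic of order two sums a kernel over all pairs of observations \citep{hoeffding48}. An incomplete U-statistic keeps only some of the pairs \citep{blom}, and these pairs form a graph. \citet{ke} studied the concentration of such sums when the graph is arbitrary and each edge has its own kernel.

We work in that setting. Let $G=(V,E)$ be a simple graph on $V=\{1,\ldots,n\}$, with $N\ge1$ edges and maximum degree $d_{\max}$. Let $X_1,\ldots,X_n$ be independent, with arbitrary laws, and put
\begin{equation}\label{U}
U=\sum_{e=\{i,j\}\in E}h_e(X_i,X_j).
\end{equation}
The kernel $h_e$ may be asymmetric, and it takes values in an interval of prescribed length $c_e>0$. The \emph{Hoeffding constant} $v=v(G,c)$ is the smallest number such that
\begin{equation}\label{defv}
\E e^{\lambda(U-\E U)}\le e^{\lambda^2v/8}\qquad\text{for all }\lambda>0,
\end{equation}
for every choice of the laws and the kernels. It gives $\mathbb P(U-\E U>t)\le e^{-2t^2/v}$. It is also the best constant for tail bounds in large samples. Indeed, suppose that a tail bound $Ce^{-2t^2/(kv')}$ holds on $k$ disjoint copies of $G$, for every $k$. Integration gives $(\E e^{\lambda(U-\E U)})^k\le O(\sqrt k)\,e^{k\lambda^2v'/8}$, so $v'\ge v$.

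By splitting $E$ into matchings, \citet{ke} obtained
\[
v\le\chi'(G)\sum_e c_e^2\le(d_{\max}+1)\sum_ec_e^2,
\]
where $\chi'(G)$ is the chromatic index. Decompositions of this kind go back to \citet{hoeffding63} and \citet{janson}. A better bound follows from the generalized H\"older inequality of \citet{finner}. Call $w\in(0,1]^E$ a \emph{fractional matching} if $\sum_{e\ni i}w_e\le1$ for every node $i$. Finner's inequality and Hoeffding's lemma give
\begin{equation}\label{vfm}
v\le\vfm:=\min_{w}\sum_{e\in E}\frac{c_e^2}{w_e}\le d_{\max}\sum_{e\in E}c_e^2 .
\end{equation}
See \citet{wang} and \citet{pelekis} for this use of fractional matchings, and \citet{glss} for an entropy proof of a tail bound with the factor $d_{\max}$. Among bounds that use only the graph and the ranges, \eqref{vfm} is the best we know of. It is attained on disjoint stars, but this does not tell us whether it can be improved on a given graph.

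We answer that question by comparing \eqref{vfm} with a simple example. An \emph{orientation} $o$ assigns to each edge $e$ one of its nodes $o(e)$. Let the $X_i$ be fair bits and take $h_e=c_eX_{o(e)}$. Then $U=\sum_i\ell_iX_i$, where $\ell_i=\sum_{e:\,o(e)=i}c_e$ is the load of node $i$. Since \eqref{defv} forces $v\ge4\Var(U)$, we have
\begin{equation}\label{vor}
v\ge\vor:=\max_o\sum_{i\in V}\ell_i^2 .
\end{equation}
Our main result is that, up to an absolute factor, this example is the only obstruction to improving \eqref{vfm}: a fixed fraction of the gap $\vfm-\vor$ can always be removed. For regular graphs and equal ranges, the gap is governed by the maximum cut. We then find a family of graphs on which \eqref{vor} is asymptotically exact, and deduce that $v$ is NP-hard to approximate. In contrast, $\vfm$ is the value of a convex program.

The entropy proof of \eqref{vfm} uses Pinsker's inequality on each edge and then Shearer's inequality across the edges. We prove a stability estimate for each step. If both steps are nearly tight, then almost all the relative entropy on a typical edge belongs to one of its nodes, and these nodes define the orientation. The first estimate is an entropic analogue of the theorem of \citet{fkn} and of its extension by \citet{jow}. The second uses the chain rule in a random order, an idea of \citet{radha}. Mutual information was used to study near-equality in Shearer-type inequalities by \citet{efky}.

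For i.i.d.\ data and one symmetric bounded kernel, \citet{maurer} proved inequalities on arbitrary designs that involve conditional variances. They can be much stronger for a particular kernel. Our question concerns the worst case over kernels with given ranges.

\section{New Lower and Upper Bounds}\label{sec:main}

\begin{thm}[Main result]\label{thm:main}
For every simple graph $G$ and all ranges $c_e>0$,
\[
\vor\le v\le\vfm-10^{-4}(\vfm-\vor).
\]
In particular, $v=\vfm$ if and only if $\vor=\vfm$.
\end{thm}

We first introduce notation and prove two lemmas. Let $P$ be the law of $(X_1,\ldots,X_n)$. Let $Q$ be a probability measure whose density with respect to $P$ is bounded away from $0$ and $\infty$. For $A\subset V$, write $P_A,Q_A$ for the marginals, and put
\[
F(A)=\KL(Q_A\|P_A),\qquad z_A=\sqrt2\,\TV(Q_A,P_A),\qquad \Delta_A=F(A)-z_A^2 .
\]
Here $\TV$ is the largest difference between the probabilities of an event, so Pinsker's inequality reads $\Delta_A\ge0$. The function $F$ is increasing and $F(\emptyset)=0$. It is also supermodular:
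\[
F(A\cup B)+F(A\cap B)-F(A)-F(B)\ge0 .
\]
Indeed, since $P$ is a product measure, the left side is a conditional mutual information under $Q$. We write $i$ for $\{i\}$. For an edge $e=\{i,j\}$, let $I_e=F(e)-F(i)-F(j)$.

Given $\lambda>0$, take $dQ\propto e^{\lambda U}dP$ and $\mu=\lambda/\sqrt8$. Then
\begin{equation}\label{gibbs}
\log\E e^{\lambda(U-\E U)}=\lambda(\E_QU-\E_PU)-F(V)\le2\mu\sum_ec_ez_e-F(V).
\end{equation}

We need the usual two-point proof of Pinsker's inequality, with its remainder retained; see \citet{ow} for a related refinement. Suppose $z_A>0$. Let $p<q$ be the probabilities of the event $\{dQ_A/dP_A>1\}$ under $P_A$ and $Q_A$, so that $z_A^2=2(q-p)^2$. Let $R_A$ have $P_A$-density $q/p$ on this event and $(1-q)/(1-p)$ off it. Then
\[
F(A)=\KL(Q_A\|R_A)+\int_p^q\frac{q-x}{x(1-x)}\,dx .
\]
Using $1/(x(1-x))\ge4+16(x-\frac12)^2$ and integrating, we get
\begin{equation}\label{twopoint}
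\Delta_A\ge\KL(Q_A\|R_A)+\tau z_A^2,\qquad\text{where}\quad \tau=\tfrac13(2p-1)^2+\tfrac23(p+q-1)^2 .
\end{equation}

\begin{lem}[Stability in Pinsker's inequality]\label{lem:pinsker}
Let $A$ be the disjoint union of $A_1$ and $A_2$, and let $I=F(A)-F(A_1)-F(A_2)$. Then
\[
\min\{F(A_1),F(A_2)\}\le125(\Delta_A+I).
\]
\end{lem}

\begin{proof}
We may assume that $z_A>0$ and that both blocks are nonempty. Write $\Delta=\Delta_A$. If $\tau\ge1/200$, then \eqref{twopoint} gives $F(A_1)+F(A_2)\le F(A)\le201\Delta$, and we are done.

Suppose $\tau<1/200$. Then $|2p-1|<0.123$ and $|p+q-1|<0.087$, so $p>0.43$ and $q<0.65$. The function $\rho=(dR_A/dP_A)^{1/2}$ takes two values $\rho_+>\rho_-$, and
\[
\frac{\rho_+}{\rho_-}=\Bigl(\frac{q(1-p)}{p(1-q)}\Bigr)^{1/2}\le1.6 .
\]
Let $s=\pm1$ according as $\rho=\rho_\pm$. Denote the two blocks of variables by $x$ and $y$. Unless indicated otherwise, expectations and $L^2$ norms are taken under $P_A$. Consider the orthogonal decomposition
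\[
s=\E s+s_1(x)+s_2(y)+s_{12}(x,y),
\]
where $s_1,s_2$ are centered and both conditional means of $s_{12}$ vanish. By symmetry, assume $\|s_2\|\le\|s_1\|$.

First, we bound $s_2$ by $s_{12}$. The function $u=s-s_{12}=\E[s|x]+\E[s|y]-\E s$ satisfies $|u|\le3$ and $u^2-1=-s_{12}(u+s)$. The orthogonal projection of $u^2-1$ onto the functions with vanishing conditional means is $2s_1s_2$. Hence $\|s_1\|\|s_2\|\le2\|s_{12}\|$. Since $\|s_2\|^2\le1/2$,
\[
\Var(s)\|s_2\|^2\le\bigl(2\|s_1\|^2+\|s_{12}\|^2\bigr)\|s_2\|^2\le8.5\|s_{12}\|^2 .
\]
As $\Var(s)=1-(2p-1)^2>0.98$, this gives
\begin{equation}\label{s2}
\|s_2\|^2\le9\|s_{12}\|^2 .
\end{equation}

Next, we bound $s_{12}$. Let $\psi_k=(dQ_{A_k}/dP_{A_k})^{1/2}$ and $\varepsilon=\|\rho-\psi_1\psi_2\|$. The squared $L^2$ distance between the square roots of two densities is at most their relative entropy. We have $\KL(Q_A\|R_A)\le\Delta$ and $\KL(Q_A\|Q_{A_1}\otimes Q_{A_2})=I$, so $\varepsilon^2\le2(\Delta+I)$. The integral operator $T$ with kernel $\rho(x,y)$ has Hilbert--Schmidt norm $1$. Its operator norm is at least $\E[\rho\psi_1\psi_2]=1-\varepsilon^2/2\ge0$. Take an independent copy $(x',y')$ of $(x,y)$, and put
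\[
M=\rho(x,y)\rho(x',y')-\rho(x,y')\rho(x',y).
\]
Then
\[
\E M^2=2-2\operatorname{tr}\bigl((T^*T)^2\bigr)\le2-2(1-\varepsilon^2/2)^4\le4\varepsilon^2 .
\]
Each product in $M$ equals $\rho_-^2$, $\rho_-\rho_+$ or $\rho_+^2$, according as the two corresponding signs sum to $-2$, $0$ or $2$. Therefore
\[
|M|\ge\tfrac12\rho_-(\rho_+-\rho_-)\,\bigl|s(x,y)+s(x',y')-s(x,y')-s(x',y)\bigr| .
\]
The last factor has second moment $4\|s_{12}\|^2$. With $\kappa=(\rho_+^2-\rho_-^2)/2$, we obtain
\begin{equation}\label{s12}
\kappa^2\|s_{12}\|^2\le(1+\rho_+/\rho_-)^2\varepsilon^2\le13.6(\Delta+I).
\end{equation}

Finally, $\rho^2=1+\kappa(s-\E s)$, so the $y$-marginal $R'$ of $R_A$ has density $1+\kappa s_2$. The inequality $\E_{\nu}f\le\KL(\nu\|\nu')+\log\E_{\nu'}e^f$ gives
\[
F(A_2)=\KL(Q_{A_2}\|R')+\E_Q\log(1+\kappa s_2)\le2\KL(Q_{A_2}\|R')+\log\bigl(1+\kappa^2\|s_2\|^2\bigr).
\]
By \eqref{twopoint}, \eqref{s2} and \eqref{s12}, this is at most $2\Delta+123(\Delta+I)$.
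\end{proof}

For $A\subset V$ and $t\in[0,1]$, let $A^t$ contain each element of $A$ independently with probability $t$. For $i\in A$, define
\[
g_A(t)=\E F(A^t),\qquad \partial_{A,i}(t)=\E\bigl[F(A^t\cup i)-F(A^t\setminus i)\bigr],\qquad \phi_{A,i}=\int_0^1\partial_{A,i}(t)\,dt .
\]
The numbers $\phi_{A,i}$ are the Shapley values of $F$ restricted to $A$ \citep{shapley}. Differentiation gives $g_A'=\sum_{i\in A}\partial_{A,i}$. Each $\partial_{A,i}(t)$ is nonnegative, and by supermodularity it is nondecreasing in both $t$ and $A$. Hence $g_A$ is convex, and
\begin{equation}\label{shap}
\sum_{i\in A}\phi_{A,i}=F(A),\qquad 0\le\phi_{A,i}\le\phi_{V,i}.
\end{equation}
For an edge $e$, put
\[
J_e=F(e)-2g_e(1/2)\ge0,\qquad \eta_e=F(e)-\max_{i\in e}\phi_{e,i}\ge0 .
\]
When $e=\{i,j\}$, we have $J_e=I_e/2$ and $\phi_{e,i}=F(i)+I_e/2$. Thus $\eta_e=\min\{F(i),F(j)\}+J_e$, and Lemma~\ref{lem:pinsker} implies
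\begin{equation}\label{eta}
\eta_e\le756(\Delta_e+J_e).
\end{equation}
We use this larger constant because it also works for hyperedges (see Section~\ref{sec:ext}).

\begin{lem}[Shearer's inequality with a remainder]\label{lem:shearer}
For every fractional matching $w$,
\[
F(V)\ge\sum_ew_eF(e)+\frac13\sum_e\min\{w_e,1-w_e\}\,J_e .
\]
\end{lem}

\begin{proof}
Give the edges independent exponential times $T_e$ with rates $w_e$. Let $C_e$ be the union of the edges that come before $e$. Monotonicity and supermodularity give
\[
F(V)\ge\sum_e\bigl[F(C_e\cup e)-F(C_e)\bigr]\ge\sum_e\bigl[F(e)-F(e\cap C_e)\bigr].
\]
Condition on $T_e$. Any other edge contains at most one node of $e$, so the events $\{i\in C_e\}$, $i\in e$, are independent. Each has probability at most $t_e=1-\exp\{-(1-w_e)T_e\}$. Hence $\E[F(e\cap C_e)|T_e]\le g_e(t_e)$. Convexity of $g_e$ on $[0,\frac12]$ and on $[\frac12,1]$ gives
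\[
g_e(t)\le tF(e)-\min\{t,1-t\}J_e\le tF(e)-t(1-t)J_e .
\]
It remains to note that $\E(1-t_e)=w_e$ and
\[
\E[t_e(1-t_e)]=\frac{w_e(1-w_e)}{2-w_e}\ge\frac13\min\{w_e,1-w_e\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is \eqref{vor}. For the upper bound, take $Q$ and $\mu$ as in \eqref{gibbs}, and let $w$ attain the minimum in \eqref{vfm}. Put $\mu_e=\mu c_e/w_e$ and $\mathcal S=F(V)-\sum_ew_eF(e)$. The right side of \eqref{gibbs} equals $\mu^2\vfm-\mathcal D$, where
\[
\mathcal D=\sum_ew_e(\mu_e-z_e)^2+\sum_ew_e\Delta_e+\mathcal S .
\]
All three terms are nonnegative. It suffices to show that $\mu^2(\vfm-\vor)\le10^4\mathcal D$.

Let $o(e)$ be a node that maximizes $\phi_{e,i}$. Call an edge \emph{heavy} if $w_e>1/2$, and \emph{light} otherwise. Heavy edges are pairwise disjoint. Place mass $\phi_{V,i}$ at each node $i$. Then, for each heavy edge $e$ and each $j\in e\setminus o(e)$, move mass $\phi_{e,j}$ from $j$ to $o(e)$. By \eqref{shap}, the resulting masses $y_i$ are nonnegative and sum to $F(V)$. Put
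\[
m_e=\min\{F(e),y_{o(e)}\},\qquad \xi_e=F(e)-m_e .
\]
For a heavy edge, $y_{o(e)}\ge F(e)$, so $\xi_e=0$. For a light edge $f$, we have $\phi_{V,o(f)}\ge F(f)-\eta_f$. Hence $\xi_f$ is at most $\eta_f$ plus the mass removed from $o(f)$. The total mass moved within a heavy edge $e$ is $\eta_e$, and the light edges through any one node of $e$ have total weight at most $1-w_e$. Therefore, by \eqref{eta} and Lemma~\ref{lem:shearer},
\begin{equation}\label{xi}
\sum_ew_e\xi_e\le\sum_e\min\{w_e,1-w_e\}\,\eta_e\le756\Bigl(\sum_ew_e\Delta_e+3\mathcal S\Bigr)\le2268\,\mathcal D .
\end{equation}

Let $\ell_i$ be the loads of the orientation $o$. Since $m_e\le y_{o(e)}$,
\[
2\mu\sum_ec_e\sqrt{m_e}-F(V)\le\sum_i\bigl(2\mu\ell_i\sqrt{y_i}-y_i\bigr)\le\mu^2\sum_i\ell_i^2\le\mu^2\vor .
\]
Subtracting from $\mu^2\vfm=\sum_ew_e\mu_e^2$ gives
\[
\mu^2(\vfm-\vor)\le\sum_ew_e(\mu_e-\sqrt{m_e})^2+\mathcal S+\sum_ew_e\xi_e .
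\]
Now $(z_e-\sqrt{m_e})^2\le|z_e^2-m_e|\le\Delta_e+\xi_e$. Thus $(\mu_e-\sqrt{m_e})^2\le2(\mu_e-z_e)^2+2\Delta_e+2\xi_e$, and \eqref{xi} yields
\[
\mu^2(\vfm-\vor)\le2\mathcal D+3\sum_ew_e\xi_e\le6806\,\mathcal D .\qedhere
\]
\end{proof}

We now take all $c_e=1$ and put $K^*(G)=v/N$. This is the smallest number that can replace the number of colors in the bound $v\le\chi'(G)N$. For $S\subset V$, let $\mathrm{cov}(S)$ be the number of edges that meet $S$, and define
\begin{equation}\label{gamma}
\gamma(G)=\frac1N\max_{S\subset V}\bigl\{2\,\mathrm{cov}(S)-d_{\max}|S|\bigr\}.
\end{equation}
The expression in braces is at most the number of edges between $S$ and $V\setminus S$, with equality when $G$ is regular. For a regular graph, $\gamma(G)$ is therefore the fraction of edges in a maximum cut.

\begin{cor}[Maximum cut]\label{cor:cut}
For every simple graph $G$,
\[
\frac{1-\gamma(G)}{20000}\le1-\frac{K^*(G)}{d_{\max}}\le1-\gamma(G).
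\]
In particular, a regular graph has $K^*(G)=d_{\max}$ if and only if it is bipartite.
\end{cor}

\begin{proof}
Write $d=d_{\max}$. Since $\vfm\le Nd$, by Theorem~\ref{thm:main} it suffices to show that
\begin{equation}\label{orcut}
Nd\gamma\le\vor\le Nd(1+\gamma)/2 .
\end{equation}
Given $S$, assign every edge that meets $S$ to a node of $S$. Then $\sum_i\ell_i^2\ge\sum_{i\in S}(2d\ell_i-d^2)=d(2\,\mathrm{cov}(S)-d|S|)$, which proves the first inequality. Conversely, given an orientation, the set $S=\{i:\ell_i>d/2\}$ shows that $\sum_i(2\ell_i-d)_+\le N\gamma$. For $0\le\ell\le d$, we have $\ell^2\le\frac d2\{\ell+(2\ell-d)_+\}$. Summing over the nodes proves the second inequality.
\end{proof}

Two cases show how this differs from the coloring bound. First, a graph that needs $d_{\max}+1$ colors is not bipartite, by K\H{o}nig's theorem. It therefore has $K^*<d_{\max}$. Among regular graphs of a given degree, those that need an extra color have a strictly \emph{smaller} $K^*$ than the bipartite ones.

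Second, let $G$ be an Erd\H{o}s--R\'enyi graph with edge probability $q_n$, where $nq_n/\log n\to\infty$. By Chernoff's inequality and a union bound, with probability tending to one all degrees $d_i$ are $(1+o(1))nq_n$ and no cut has more than $(\frac12+o(1))N$ edges. On this event,
\[
\frac{27}{32}-o(1)\le\frac{K^*(G)}{d_{\max}+1}\le1-\frac1{40000}+o(1).
\]
For the lower bound, take $h_e=X_iX_j$ with $X_i\sim\mathrm{Bernoulli}(3/4)$. The linear part of $U$ gives
\begin{equation}\label{product}
v\ge4\Var(U)\ge\frac{27}{64}\sum_id_i^2 .
\end{equation}

Next, we show that the orientation example can be asymptotically exact. Let $B$ be an $r$-regular simple graph. The Cartesian product $B\,\square\,K_{L,L}$ has one copy of the complete bipartite graph $K_{L,L}$ for each node of $B$. For each edge of $B$, corresponding nodes of the two copies are joined. The product is $(L+r)$-regular.

\begin{thm}[Product graphs]\label{thm:product}
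There is an absolute constant $C$ such that, for every $r\ge1$, every $r$-regular simple graph $B$ and every integer $L\ge\max\{r,2\}$,
\[
L+r\gamma(B)\le K^*(B\,\square\,K_{L,L})\le L+r\gamma(B)+Cr^{4/3}L^{-1/3}.
\]
\end{thm}

\begin{proof}
Write $G=B\,\square\,K_{L,L}$, $d=L+r$ and $\gamma=\gamma(B)$. Use a maximum cut of $B$ to select one side of each copy of $K_{L,L}$. This shows that $d\gamma(G)\ge L+r\gamma$, and Corollary~\ref{cor:cut} gives the lower bound.

For the upper bound, we first show that every edge $e=\{i,j\}$ satisfies
\begin{equation}\label{maxbound}
z_e\le\max\{z_i,z_j\}+2\sqrt{\Xi_e},\qquad\text{where}\quad\Xi_e=F(e)-z_i^2-z_j^2=I_e+\Delta_i+\Delta_j .
\end{equation}
Apply \eqref{twopoint} at each node $k\in\{i,j\}$, and put $\delta_k=q_k-p_k$ and $\theta_k=(p_k+q_k-1)/2$. If $z_k=0$, take $R_k=P_k$ and $p_k=q_k=1/2$. Then $\delta_k|\theta_k|\le\frac12\sqrt{\Delta_k}$ and $\KL(Q_e\|R_i\otimes R_j)\le\Xi_e$. Suppose $\delta_i\ge\delta_j$. Summing over the four outcomes of two Bernoulli variables gives
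\begin{align*}
\TV(R_i\otimes R_j,P_e)&=\frac{\delta_i+\delta_j}2+\max\Bigl\{\frac{\delta_i-\delta_j}2,\ |\delta_i\theta_j+\delta_j\theta_i|\Bigr\}\\
&\le\delta_i+\delta_i|\theta_i|+\delta_j|\theta_j|,
\end{align*}
where we used $|\theta_j|\le1/2$. The triangle inequality and Pinsker's inequality now give \eqref{maxbound}.

Let $E_0$ be the set of edges inside the copies of $K_{L,L}$, and let $E_1=E\setminus E_0$. Write $\avg_0$, $\avg_1$ and $\avg_V$ for averages over $E_0$, $E_1$ and $V$. We may assume $F(V)>0$. Put $a^2=2F(V)/n$. Maximizing the right side of \eqref{gibbs}, divided by $\mu^2$, over $\mu$ shows that
\begin{equation}\label{W}
K^*(G)\le\sup_{P,Q}\frac{(\sum_ez_e)^2}{NF(V)}=\sup_{P,Q}\frac{W^2}{d},\qquad W:=\frac{L\,\avg_0z_e+r\,\avg_1z_e}{a}.
\end{equation}
Define $\varepsilon$ by $\avg_0z_e=(1-\varepsilon)a$. Lemma~\ref{lem:shearer}, applied to $E_0$ with $w_e=1/L$, gives $\avg_0[F(e)+I_e/6]\le a^2$. Equivalently,
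\begin{equation}\label{slack}
\avg_0\bigl[(z_e-a)^2+\Delta_e+I_e/6\bigr]\le2\varepsilon a^2 .
\end{equation}
In particular, $0\le\varepsilon\le1$. All implied constants below are absolute.

For $e=\{i,j\}\in E_0$, let $\omega_{ij}$ be the $\ell^1$ distance from $(z_i,z_j)$ to the set $\{(a,0),(0,a)\}$. Suppose $F(j)\le F(i)$. Since $z_i\le z_e\le z_i+z_j+\sqrt{I_e}$, we have
\[
\omega_{ij}\le|z_e-a|+\sqrt{I_e}+2\sqrt{F(j)} .
\]
By Lemma~\ref{lem:pinsker}, \eqref{slack} and the Cauchy--Schwarz inequality, $\avg_0\,\omega_{ij}=O(a\sqrt\varepsilon)$.

Fix a copy of $K_{L,L}$, and let $\bar\omega$ be the average of $\omega_{ij}$ on it. Choose a left node $i_0$ whose edges in this copy have average at most $\bar\omega$. Then $|z_{i_0}-ax|\le\bar\omega$ for some $x\in\{0,1\}$. Since $|z_i+z_j-a|\le\omega_{ij}$, the average of $|z_j-a(1-x)|$ over the right nodes is at most $2\bar\omega$. In turn, the average of $|z_i-ax|$ over the left nodes is at most $3\bar\omega$. We thus obtain labels $x_i\in\{0,1\}$, equal to $1$ on exactly one side of each copy, such that
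\begin{equation}\label{labels}
\avg_V|z_i-ax_i|=O(a\sqrt\varepsilon).
\end{equation}

Since $z_i^2\ge a^2x_i-2a|z_i-ax_i|$, it follows that $\avg_Vz_i^2\ge a^2/2-O(a^2\sqrt\varepsilon)$. Lemma~\ref{lem:shearer}, applied to $E_1$ with $w_e=1/r$, gives $\avg_1F(e)\le a^2$. Hence $\avg_1\Xi_e=O(a^2\sqrt\varepsilon)$.

The labels define a cut of $B$. Over the edges of $G$ that come from a given edge of $B$, the average of $\max\{x_i,x_j\}$ is $1$ if that edge is cut, and $1/2$ otherwise. By \eqref{maxbound} and \eqref{labels},
\[
\avg_1z_e\le a\Bigl(\frac{1+\gamma}2+O(\varepsilon^{1/4})\Bigr).
\]
Consequently,
\[
W\le d-\frac{r(1-\gamma)}2-L\varepsilon+O(r\varepsilon^{1/4})\le d-\frac{r(1-\gamma)}2+O(r^{4/3}L^{-1/3}).
\]
We substitute this in \eqref{W} and use $r^2/d\le r^{4/3}L^{-1/3}\le r$. This gives $K^*(G)\le d-r(1-\gamma)+O(r^{4/3}L^{-1/3})$, as claimed.
\end{proof}

A $d$-regular graph with unit ranges has $\vfm=Nd$, because $\sum_ew_e\le N/d$. So for a fixed non-bipartite $B$, Theorem~\ref{thm:product} and \eqref{orcut} give $(\vfm-v)/(\vfm-\vor)\to1$ as $L\to\infty$. The error term does not depend on the size of $B$, which has the following consequence.

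\begin{cor}[Hardness]\label{cor:hard}
There are an integer $d$ and a number $\varepsilon_0>0$ such that it is NP-hard to approximate $K^*(G)$ within additive error $\varepsilon_0$ on $d$-regular simple graphs.
\end{cor}

\begin{proof}
Maximum cut is APX-complete on cubic graphs \citep{ak}. Thus, for some $\varepsilon_0>0$, it is NP-hard to approximate $\gamma(B)$ within additive error $\varepsilon_0$ on $3$-regular simple graphs $B$. (An instance with degrees at most $3$ can be made regular by taking two copies, joining the copies of each deficient node, and repeating. Each of the at most three rounds doubles the minimum number of uncut edges.) Fix $L\ge3$ with $C3^{4/3}L^{-1/3}\le\varepsilon_0$, and let $d=L+3$. By Theorem~\ref{thm:product}, an approximation of $K^*(B\,\square\,K_{L,L})$ within $\varepsilon_0$ determines $\gamma(B)$ within $2\varepsilon_0/3$.
\end{proof}

\section{Extensions}\label{sec:ext}

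\citet{ke} also considered kernels of higher order and doubly indexed observations. We extend Theorem~\ref{thm:main} to the first setting when the design is linear, and to the between-group statistic of the second setting.

\subsection{Higher-order statistics on linear hypergraphs}

Let $H=(V,E)$ be a \emph{linear} hypergraph, so that distinct edges have at most one node in common. The edges may have any positive sizes. Consider
\[
U=\sum_{e\in E}h_e\bigl((X_i)_{i\in e}\bigr),
\]
where $h_e$ takes values in an interval of length $c_e$. The definitions of $v$, $\vfm$, $\vor$, $K^*$ and $\gamma$ carry over unchanged.

\begin{thm}[Any order]\label{thm:hyper}
Theorem~\ref{thm:main} and the inequalities of Corollary~\ref{cor:cut} hold for every linear hypergraph, with the same constants.
\end{thm}

\begin{proof}
The proofs in Section~\ref{sec:main} used $|e|=2$ in two places. The first was the independence in Lemma~\ref{lem:shearer}, which holds by linearity. The second was \eqref{eta}, which we now prove for an edge of any size.

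Let $A$ be a uniformly random subset of $e$. Put $J=J_e$ and $\alpha=\E\min\{F(A),F(e\setminus A)\}$. Since $J=\E[F(e)-F(A)-F(e\setminus A)]$, Lemma~\ref{lem:pinsker} gives $\alpha\le125(\Delta_e+J)$. It is therefore enough to show that
\begin{equation}\label{dictator}
\eta_e\le6\alpha+\tfrac{11}2J .
\end{equation}
This inequality is homogeneous in $F$, and we will use only that $F$ is increasing and supermodular with $F(\emptyset)=0$. So we may assume $F(e)=1$.

Put $b_i=\partial_{e,i}(1/2)$, $b=\max_ib_i\le1$ and $\beta=\sum_ib_i$. By convexity,
\[
\beta=g_e'(1/2)\le2\{1-g_e(1/2)\}=1+J .
\]
Regard $f(A)=F(A)-F(e\setminus A)$ as a function on the cube $\{-1,1\}^e$. It is increasing and odd, and $|f|\le1$. Its discrete derivatives $\nabla_if=\frac12\{f(A\cup i)-f(A\setminus i)\}$ lie in $[0,1]$, and $\E\nabla_if=\hat f(\{i\})=b_i$. Since $f$ is odd, its Fourier--Walsh coefficients of even degree vanish. Hence
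\[
\beta\ge\sum_i\E(\nabla_if)^2=\sum_{S\subset e}|S|\hat f(S)^2\ge3\E f^2-2\sum_ib_i^2\ge3\E f^2-2b\beta .
\]
Thus $3\E f^2\le(1+J)(1+2b)\le1+2b+3J$. On the other hand, $\E|f|=1-J-2\alpha$, so $\E f^2\ge2\E|f|-1=1-2J-4\alpha$. Together, these give
\[
b\ge1-\tfrac92J-6\alpha .
\]
Finally, each $\partial_{e,j}$ is nondecreasing, so for every $i\in e$,
\[
b_i-\phi_{e,i}\le\int_0^{1/2}\{g_e'(1/2)-g_e'(t)\}\,dt=\frac\beta2-\frac{1-J}2\le J .
\]
This proves \eqref{dictator}.
\end{proof}

By \eqref{gamma}, $\gamma(H)=1$ if and only if some set of nodes of maximum degree meets every edge exactly once. For linear hypergraphs, this condition is therefore equivalent to $K^*(H)=d_{\max}$.

The condition is NP-complete to decide, already for $d_{\max}=3$. Given a graph with at least one triangle, create a node for each triangle. For each edge of the graph, form a hyperedge consisting of the triangles through that edge and one private node. This hypergraph is linear. It satisfies the condition exactly when the edges of the graph can be partitioned into triangles, which is an NP-complete property \citep{holyer}.

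\subsection{Doubly indexed observations}

Let $G$ be a simple graph, and attach independent observations $X_{i1},\ldots,X_{iL_i}$ to each node $i$. Let $v_1$ be the Hoeffding constant of
\[
U_1=\sum_{e=\{i,j\}\in E}\ \sum_{k=1}^{L_i}\sum_{l=1}^{L_j}h_e(X_{ik},X_{jl}),
\]
where $h_e$ takes values in an interval of length $c_e$. This is a statistic of the form \eqref{U} on the graph $\widetilde G$ in which each edge of $G$ is replaced by a complete bipartite block. However, all edges of a block must now use the same kernel.

\begin{cor}
We have $\vor\le v_1\le\vfm-10^{-4}(\vfm-\vor)$, where $\vor$ and $\vfm$ are computed on $\widetilde G$.
\end{cor}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, we need an optimal orientation that directs all edges of each block the same way. Since $\ell^2=\max_a(2a\ell-a^2)$,
\[
\vor=\max_a\Bigl\{2\sum_{e=\{i,j\}\in E}c_e\sum_{k,l}\max\{a_{ik},a_{jl}\}-\sum_{i,k}a_{ik}^2\Bigr\}.
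\]
Independently for each $i$, choose one of the numbers $a_{ik}$ uniformly, and give its value to the whole group. The expected objective is unchanged. Hence some maximizer is constant on each group. Directing each block toward a group with the larger value gives the required orientation.
\end{proof}

\section{Discussion}\label{sec:discuss}

For bounded edge-dependent kernels, the room left by the coloring and fractional-matching bounds is measured by how well the edges can be concentrated on single nodes. Theorem~\ref{thm:main} determines this room up to an absolute factor on every simple graph. Corollary~\ref{cor:hard} shows that no polynomial-time computable formula gives the exact constant on all graphs, unless $\mathrm P=\mathrm{NP}$.

The factor $10^{-4}$ is not optimized, and it is too small to matter numerically. It cannot be raised above $15/32$. Indeed, the complete graph with unit ranges has $\vfm\sim n^3/2$ and $\vor\sim n^3/3$, the latter attained by a transitive tournament, while \eqref{product} gives $v\ge(27/64-o(1))n^3$. We do not know the best factor.

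Our results have two further restrictions. The orientation example uses asymmetric kernels, so the lower bound $\vor$ is not claimed for i.i.d.\ data with a single symmetric kernel; the upper bounds do apply there. Also, Lemma~\ref{lem:shearer} uses linearity. Whether Theorem~\ref{thm:main} holds for all hypergraphs, with a constant independent of their order, remains open.

\end{document}
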